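\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{corollary}{Corollary}[section]
\numberwithin{equation}{section}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\dd}{\,\mathrm d}

\begin{document}

\title{Estimation of the Hurst Function of a Multifractional Brownian Motion Hidden by an Arbitrary Continuous Link}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A multifractional Brownian motion is observed on a grid of $N$ points through an unknown function $\Phi$. We construct one estimator of its Hurst function which is strongly consistent for every continuous $\Phi$. The link may be nowhere monotone and nowhere differentiable, so the observed signal need not have the H\"older exponent of the hidden one. At a given time, the only exception occurs when the signal is locally constant, and recovery is then impossible. For H\"older links that are not infinitely flat, the error is $\mathcal O_{\PP}(\log\log N/\log N)$. The method compares the frequencies of single and repeated large oscillations.\\
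\textbf{keywords:} Pointwise H\"older exponent; multifractional process; unknown link function; fast points; identifiability
\end{abstract}

\section{Introduction}

Multifractional Brownian motion (mBm) lets the Hurst index of fractional Brownian motion (fBm) depend on time. It describes signals whose roughness changes. In many applications, however, the Gaussian process is not the recorded quantity: a volatility, or the output of a sensor, is an unknown function of it. Jin, Peng and Schellhorn (2018) studied this \emph{hidden} mBm, $Y(t)=\Phi(\theta(t)B_{H(t)}(t))$. They estimated $H$ without knowing the link $\Phi$, provided that $\Phi$ is $C^2$ and $|\Phi'|$ is bounded away from zero and infinity. We ask how much must be assumed about $\Phi$, and we prove that continuity is enough.

Following Benassi, Jaffard and Roux (1997), let
\[
B(t,h)=\int_{\mathbb R}\frac{e^{it\xi}-1}{|\xi|^{h+1/2}}\dd\widetilde W(\xi),\qquad t\in\mathbb R,\ h\in(0,1),
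\]
where $\dd\widetilde W$ is the Fourier transform of a real white noise. For fixed $h$ this is an fBm with variance $\sigma(h)^2|t|^{2h}$, where $\sigma$ is smooth and positive. The mBm is $B_{H(t)}(t)=B(t,H(t))$. For Lipschitz $H$, its pointwise H\"older exponent at $t_0$ is almost surely $H(t_0)$.

For a directly observed mBm, estimation of $H$ is treated in Coeurjolly (2005), Bardet and Surgailis (2013) and Shen and Hsing (2020). Peng and Zhao (2018) extended the hidden model to $C^2$ links $\Phi(t,x)$ with a nondegenerate derivative in $x$. Han and Schied (2025) considered the antiderivative of a smooth function of an fBm. Estimators based on ordinal patterns (Sinn and Keller 2008; Betken et al.\ 2021) are unchanged by strictly increasing links. Pathwise estimators such as that of Cont and Das (2026) measure the roughness of the observed signal itself.

These approaches reach the hidden exponent when the link preserves either the order of magnitude of small increments or the ordering of the values. A general continuous link preserves neither. For example, if $\Phi$ is an independent fBm of index $\alpha$ and the hidden process is an fBm of index $h$, then $Y$ has the covariance of an fBm of index $\alpha h$. The second moments of its increments and wavelet coefficients cannot separate $h$ from $\alpha$. With no model for $\Phi$, it is not even clear that a path of $Y$ determines $H$.

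Theorem~\ref{main} gives an explicit estimator, computed from one discretely sampled path, which converges almost surely to $H(t_0)$ for every continuous link, unless $Y$ is constant near $t_0$. Proposition~\ref{sharp} shows that this exception is necessary. To our knowledge, even identifiability in this generality is new, including when $H$ and $\theta$ are constant.

The problem is related to iterated Brownian motion (Burdzy 1993) and to scenery reconstruction (Matzinger 1999; Gross 2020), where the law of the inner process is known. We borrow from scenery reconstruction the idea that the fastest passages are the informative ones. Counting exceptionally large increments goes back to Orey and Taylor (1974). We also use the point-selection argument known as Hofer's lemma (Hofer and Viterbo 1992) and the second moment method for occupation times (Berman 1973).

\subsection{Statistical setting}

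We observe $\{Y(i/2^n):i=0,\ldots,2^n\}$, where
\begin{equation}\label{model}
Y(t)=\Phi(X(t)),\qquad X(t)=\theta(t)B(t,H(t)),\qquad t\in[0,1].
\end{equation}
The functions $\Phi,\theta,H$ are deterministic and unknown. Write $\osc(f;K)=\sup_Kf-\inf_Kf$, and put
\begin{align*}
S_\Phi&=\{x:\ \osc(\Phi;[x-\delta,x+\delta])>0\text{ for all }\delta>0\},\\
S_\Phi^*&=\{x:\ \text{for some }p>0,\ \osc(\Phi;[x-\delta,x+\delta])\ge\delta^p\text{ for all small }\delta>0\}.
\end{align*}
If $Y$ is constant on no neighborhood of $t_0$, then $X(t_0)\in S_\Phi$.

\subsection{Methodology and technical assumptions}

\begin{description}
\item[(A0):] $H$ and $\theta$ are Lipschitz, and $\kappa\le H\le1-\kappa$ for a known $\kappa\in(0,1/2)$.
\item[(A1):] $\Phi:\mathbb R\to\mathbb R$ is continuous.
\item[(A2):] $\Phi$ is locally H\"older continuous of some unknown order $\alpha\in(0,1]$.
\end{description}
Assumptions \textbf{(A0)} and \textbf{(A1)} are in force throughout. Assumption \textbf{(A2)} is used only for the rate.

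The letter $I$ denotes a compact interval of $(0,1)$ on which $\theta$ does not vanish. Positive constants $c,C$ may depend on $I$ and on the model, and $C_\omega$ is an almost surely finite random variable. All three may change from line to line. In almost sure statements, ``large'' means beyond a random threshold. We write $|A|$ for Lebesgue measure and $\omega_Y$ for the modulus of continuity of $Y$.

Here is the idea. For $Y$ to oscillate by $\epsilon$, the hidden process must cover some distance $R$, which depends in an unknown way on its position. Covering this distance in a very short time $\tau$ has probability about $\exp(-cR^2/\tau^{2H})$. Doing it twice at the same place has about the square of this probability. So does doing it once in the shorter time $2^{-1/(2H)}\tau$. This correspondence does not involve $R$, and hence survives mixing over positions. The estimator looks for the compression of time that makes the two frequencies agree. It is built in three steps.

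\begin{description}
\item[Step 1:] \emph{Counting oscillations.} Let $q=\lceil8/\kappa\rceil$. For an integer $j\ge2$ put
\[
L_j=j^q,\quad P_j=j^{q^3},\quad M_j=\lfloor2^{\kappa j/2}\rfloor,\quad \ell_j=(M_j+1)P_j2^{-j},\quad \mathbb G_j=4^{-j}\ZZ\cap(0,1).
\]
A \emph{window} is a pair $(j,s)$ with $s\in\mathbb G_j$ and $s+\ell_j\le1$. For $1\le k\le M_j$ and $0<u\le1$, set
\[
t_k=s+kP_j2^{-j},\qquad T_{k,1}(u)=[t_k,t_k+u2^{-j}],\qquad T_{k,2}(u)=T_{k,1}(u)+L_j2^{-j}.
\]
Let $O_n(T)=\osc(Y;T\cap2^{-n}\ZZ)$, with value $0$ on the empty set. For $m=1,2$ define, omitting the window from the notation,
\[
F_m^n(u,\epsilon)=\log\big(1+\#\{k\le M_j:\ O_n(T_{k,i}(u))\ge\epsilon\text{ for }1\le i\le m\}\big).
\]

\item[Step 2:] \emph{Comparing single and repeated oscillations.} For $h\in[\kappa,1-\kappa]$ let $u_h=2^{-1/(2h)}$ and
\begin{align*}
D_n(j,s,h)=\max_{\epsilon\in\mathbb G_j}\max\big\{0,\ &F_2^n(1,\epsilon+4^{-j})-F_1^n(u_h,\epsilon),\\
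&F_1^n(u_h,\epsilon+4^{-j})-F_2^n(1,\epsilon)\big\}.
\end{align*}
Note that $0\le D_n(j,s,h)\le j$.

\item[Step 3:] \emph{Selecting the scales and minimizing.} Let
\[
\eta_n=\max\{|Y(t)-Y(t')|:\ t,t'\in2^{-n}\ZZ\cap[0,1],\ |t-t'|\le2^{-\kappa n/4}\},
\]
and let $J_n$ be the largest integer $j\le\kappa^2n/4$ with $\eta_n\le4^{-j-1}$. With $\max\emptyset=0$, put
\begin{equation}\label{contrast}
\Gamma_n(t,h)=\max_{\text{windows }(j,s),\ j\le J_n}\ \frac{D_n(j,s,h)}{\log j+j|s-t|}.
\end{equation}
The estimator $\widehat H_n(t)$ is the smallest minimizer of $\Gamma_n(t,\cdot)$ on $(\kappa+n^{-1}\ZZ)\cap[\kappa,1-\kappa]$.
\end{description}
The estimator depends only on the data and on $\kappa$.

\section{Some preliminary results}

\subsection{Local approximation of $X$ by fractional Brownian motions}

We collect three standard facts. Let $V_s(t)=\theta(s)B(t,H(s))$.

\begin{lemma}\label{facts}
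\begin{description}
\item[(a)] For $s,t\in[0,1]$, $\|X(t)-V_s(t)\|_{L^2}\le C|t-s|$. Almost surely, $|X(t)-V_s(t)|\le C_\omega|t-s|$ for all such $s,t$.
\item[(b)] Almost surely, $|X(t)-X(s)|\le C_\omega|t-s|^{H(s)}\log^{1/2}(2/|t-s|)$ for all distinct $s,t\in[0,1]$.
\item[(c)] For $h\in[\kappa,1-\kappa]$ and $0<r\le t$, $\Var\big(B(t,h)\mid B(t',h):|t'-t|\ge r\big)\ge cr^{2h}$.
\end{description}
\end{lemma}
\textbf{Proof.} Part (a) holds because $B$ and $\partial_hB$ are continuous Gaussian fields (see Ayache and Taqqu 2005). Part (b) is the uniform modulus of continuity of mBm (Benassi et al.\ 1997), combined with the Lipschitz property of $\theta$. Part (c) is due to Pitt (1978); we check uniformity in $h$. Take a smooth $\psi$ supported in $(-1,1)$ with $\psi(0)=1$. If $f(\xi)=e^{it\xi}-1-\sum_la_l(e^{it_l\xi}-1)$ with all $|t_l-t|\ge r$, Fourier inversion gives $\int f(\xi)e^{-it\xi}r\widehat\psi(r\xi)\dd\xi=2\pi$. The Cauchy--Schwarz inequality then gives $\int|f(\xi)|^2|\xi|^{-2h-1}\dd\xi\ge cr^{2h}$. $\square$

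\subsection{Identification of the numbers of fast passages}

\begin{definition}
A \emph{target} is a family $\mathcal U$ of nonempty compact intervals such that every compact interval containing a member of $\mathcal U$ belongs to $\mathcal U$. We put
\[
R_{\mathcal U}(x)=\inf\{|K|:\ x\in K\in\mathcal U\}.
\]
A \emph{chain} is a collection of targets totally ordered by inclusion.
\end{definition}
The function $R_{\mathcal U}$ is $1$-Lipschitz, or identically infinite when $\mathcal U$ is empty. For $K=[a,b]$ and $r>0$, write $K^{+r}=[a-r,b+r]$ and $K^{-r}=[a+r,b-r]$; the latter may be empty. For a window $(j,s)$ with $s\in I$, define
\begin{align*}
z=z_{j,s}&=|\theta(s)|\sigma(H(s))2^{-jH(s)},\\
\Lambda_{\mathcal U}(\lambda)&=\log\Big(1+\sum_{k\le M_j}\exp\Big(-\frac{\lambda R_{\mathcal U}(X(t_k))^2}{2z^2}\Big)\Big),\\
G_m^\pm(u,\mathcal U)&=\log\big(1+\#\{k\le M_j:\ X(T_{k,i}(u))^{\pm2^{-j}}\in\mathcal U\text{ for }1\le i\le m\}\big).
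\end{align*}
The next proposition is the main tool. It says that the counts depend on $m$ and $u$ essentially only through $mu^{-2H(s)}$, whatever the target.

\begin{proposition}\label{square}
For each $j$, let $\mathfrak U_j$ be a deterministic union of at most $4^j$ chains. Almost surely, for all large $j$,
\[
\big|G_m^\pm(u,\mathcal U)-\Lambda_{\mathcal U}(mu^{-2H(s)})\big|\le C\log j
\]
for all windows $(j,s)$ with $s\in I$, all $\mathcal U\in\mathfrak U_j$, all $u\in[u_\kappa,1]$, $m=1,2$, and both signs.
\end{proposition}
Its proof is in the appendix. We will also need the following stability property.

\begin{lemma}\label{stable}
Let $j\ge5$ and $\lambda,\lambda'\in[1,2^{1+1/\kappa}]$. Let $r_k,r_k'\in[0,\infty]$, $k\le M_j$, satisfy $|\min(r_k,j)-\min(r_k',j)|\le2/j$. Then
\[
\Big|\log\Big(1+\sum_ke^{-\lambda r_k^2/2}\Big)-\log\Big(1+\sum_ke^{-\lambda'r_k'^2/2}\Big)\Big|\le C(1+j|\lambda-\lambda'|).
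\]
\end{lemma}
\textbf{Proof.} In the first sum, the terms with $r_k>2\sqrt j$ total at most $2^je^{-2j}\le1$. For every other term, the two exponents differ by at most $C(1+j|\lambda-\lambda'|)$. This proves one inequality, and the other follows by symmetry. $\square$

\subsection{Windows that identify $H$}

For $\epsilon>0$ let $\mathcal V_\epsilon=\{K:\osc(\Phi;K)\ge\epsilon\}$. These targets form one chain, and $\osc(Y;T)\ge\epsilon$ if and only if $X(T)\in\mathcal V_\epsilon$. Write $R_\epsilon$ and $\Lambda_\epsilon$ for $R_{\mathcal V_\epsilon}$ and $\Lambda_{\mathcal V_\epsilon}$.

Proposition~\ref{square} is useful only where $\Lambda_\epsilon$ really varies with $\lambda$. This happens when $X$ returns many times to a place where $\Phi$ is about as steep as anywhere nearby. Put $\beta=\kappa^2/8$ and $c_0=2^{-1/\kappa}\beta/8$.

\begin{definition}\label{info}
A window $(j,s)$ is \emph{informative} if there are $R>0$ and $\epsilon^*\in(R^2,1)$ such that
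\begin{description}
\item[(i)] $c_0j/16\le R^2/z_{j,s}^2\le c_0j$;
\item[(ii)] $R_{\epsilon^*-R^2}(X(t_k))\ge R/2$ for all $k\le M_j$;
\item[(iii)] $R_{\epsilon^*}(X(t_k))\le3R$ for at least $2^{\beta j}$ indices $k\le M_j$.
\end{description}
\end{definition}

\begin{proposition}\label{exist}
Let $t_0\in(0,1)$ with $\theta(t_0)\ne0$, and write $\PP_x=\PP(\,\cdot\mid X(t_0)=x)$. For almost every $x\in S_\Phi$, with $\PP_x$-probability tending to one as $\delta\downarrow0$, there is an informative window with
\[
|s-t_0|\le\frac2{\log(1/\delta)},\qquad j\ge\log(1/\delta).
\]
If \textbf{(A2)} holds and $x\in S^*_\Phi$ with exponent $p$, one may also require $j\le\frac{3(2p+3)}{\alpha\kappa}\log(1/\delta)$.
\end{proposition}
This too is proved in the appendix. We say that scale $j$ is \emph{resolved at level $n$} if $j\le J_n$ and $2\omega_Y(2^{-n})\le4^{-j}$. By continuity of $Y$, every fixed scale is resolved for all large $n$.

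\begin{lemma}\label{separate}
Almost surely, for all large $j$, every informative window $(j,s)$ with $s\in I$, and every $n$ at which $j$ is resolved,
\[
D_n(j,s,h)\ge cj|h-H(s)|-C\log j\qquad\text{for all }h\in[\kappa,1-\kappa].
\]
\end{lemma}
\textbf{Proof.} Let $\mathcal E=[\epsilon^*-R^2,\epsilon^*]$. For $\epsilon\in\mathcal E$ and $1\le\lambda\le2^{1/\kappa}$, let $S$ be the sum in the definition of $\Lambda_\epsilon(\lambda)$. Since $R_\epsilon$ increases with $\epsilon$, conditions (i) and (iii) give $S\ge2^{\beta j}e^{-9\beta j/16}\ge1$. Conditions (i) and (ii) then give
\begin{equation}\label{slope}
-\Lambda_\epsilon'(\lambda)\ge\frac{R^2}{8z^2}\,\frac S{1+S}\ge\frac{c_0j}{256}.
\end{equation}
By (i), $\mathcal E$ contains at least $2^{\kappa j}$ points of $\mathbb G_j$. The function $\epsilon\mapsto\Lambda_\epsilon(2)$ is nonincreasing with values in $[0,j]$. Hence there are two points $\epsilon$ and $\epsilon'=\epsilon+2\cdot4^{-j}$ of $\mathcal E\cap\mathbb G_j$ with $\Lambda_\epsilon(2)-\Lambda_{\epsilon'}(2)\le1$.

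Since $j$ is resolved, each interval $T$ used in $D_n$ satisfies
\[
X(T)\in\mathcal V_{\epsilon'}\Rightarrow O_n(T)\ge\epsilon+4^{-j},\qquad O_n(T)\ge\epsilon\Rightarrow X(T)\in\mathcal V_\epsilon.
\]
Put $\lambda=u_h^{-2H(s)}=2^{H(s)/h}$. Proposition~\ref{square} yields
\[
D_n(j,s,h)\ge\max\{\Lambda_{\epsilon'}(2)-\Lambda_\epsilon(\lambda),\ \Lambda_{\epsilon'}(\lambda)-\Lambda_\epsilon(2)\}-C\log j.
\]
Use the first term if $\lambda\ge2$ and the second otherwise. By \eqref{slope}, the maximum is at least $c_0j|\lambda-2|/256-1$. Finally, $|\lambda-2|\ge c|h-H(s)|$. $\square$

\section{Identification of $H(t_0)$ when $\{Y(i/2^n)\}_{i=0,\ldots,2^n}$ are observed}

\subsection{Consistency and rate of the estimator}

The sample does not tell us which scales are resolved, because $\Phi$ may have spikes that fall between observations. We must therefore control all scales $j\le J_n$. The next proposition, proved in the appendix, shows that the sampled oscillations are still governed by deterministic targets, although these need not be the $\mathcal V_\epsilon$.

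\begin{proposition}\label{sample}
There are deterministic targets $\mathcal U_{n,j,\epsilon}$, increasing in $n$, with the following property. Almost surely, for all large $j$, all $n$ with $J_n\ge j$, all $\epsilon\in\mathbb G_j$ and all compact intervals $T\subset I$,
\begin{align}
O_n(T)\ge\epsilon+4^{-j}\ &\Longrightarrow\ X(T)^{+2^{-j}}\in\mathcal U_{n,j,\epsilon},\label{sand1}\\
X(T)^{-2^{-j}}\in\mathcal U_{n,j,\epsilon}\ &\Longrightarrow\ O_n(T)\ge\epsilon.\label{sand2}
\end{align}
\end{proposition}

We can now state the main result.

\begin{theorem}\label{main}
Assume \textbf{(A0)}--\textbf{(A1)}, and let $t_0\in(0,1)$ with $\theta(t_0)\ne0$.
\begin{description}
\item[(a)] $\widehat H_n(t_0)\to H(t_0)$ almost surely on $\{X(t_0)\in S_\Phi\}$. In particular, this holds on the event that $Y$ is constant on no neighborhood of $t_0$.
\item[(b)] If $\Phi$ is constant on no interval, then almost surely $\widehat H_n\to H$ uniformly on compact subsets of $\{t\in(0,1):\theta(t)\ne0\}$.
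\item[(c)] If \textbf{(A2)} also holds, then
\[
|\widehat H_n(t_0)-H(t_0)|\,\mathbf 1_{\{X(t_0)\in S_\Phi^*\}}=\mathcal O_{\PP}\Big(\frac{\log n}n\Big).
\]
\end{description}
\end{theorem}
\textbf{Proof.} Let $I_0$ be a compact interval in the interior of $I$. Apply Proposition~\ref{sample} on a slightly larger interval than $I$. For each $j$, the targets $\mathcal U_{n,j,\epsilon}$ form at most $4^j$ chains, one for each $\epsilon$. Proposition~\ref{square} and Lemma~\ref{stable} therefore show that almost surely, for some $j_0$ and all windows with $j_0\le j\le J_n$ and $s\in I$,
\begin{align}
D_n(j,s,h)&\le\max_{\epsilon\in\mathbb G_j}\big|\Lambda_{\mathcal U_{n,j,\epsilon}}(2)-\Lambda_{\mathcal U_{n,j,\epsilon}}(2^{H(s)/h})\big|+C\log j\nonumber\\
&\le C\big(\log j+j|h-H(s)|\big).\label{valid}
\end{align}
For $t\in I_0$, take a point $h_n$ of the grid of Step 3 with $|h_n-H(t)|\le1/n$. Since $j\le n$ and $H$ is Lipschitz, the windows in \eqref{valid} contribute at most $C$ to $\Gamma_n(t,h_n)$. Since $D_n\le j$, those with $s\notin I$ contribute at most $1/\operatorname{dist}(I_0,I^c)$, and those with $j<j_0$ at most $j_0/\log2$. Consequently
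\[
\sup_n\ \sup_{t\in I_0}\Gamma_n(t,\widehat H_n(t))\le C_\omega.
\]
Now let $(j,s)$ be informative, with $s\in I$ and $j$ large and resolved at level $n$. Lemma~\ref{separate} gives
\[
cj|\widehat H_n(t)-H(s)|-C\log j\le D_n(j,s,\widehat H_n(t))\le C_\omega(\log j+j|s-t|).
\]
Thus
\begin{equation}\label{key}
|\widehat H_n(t)-H(t)|\le C_\omega\Big(\frac{\log j}j+|s-t|\Big),\qquad t\in I_0,
\end{equation}
where $C_\omega$ does not depend on $n$, $t$ or the window.

For (a), choose $I_0\ni t_0$. Apply Proposition~\ref{exist} along $\delta=1/i$ and use Fatou's lemma. Almost surely on $\{X(t_0)\in S_\Phi\}$, there is a sequence of informative windows with $j\to\infty$ and $s\to t_0$. Each is eventually resolved, so \eqref{key} proves (a).

For (b), $S_\Phi=\mathbb R$, so such sequences exist simultaneously at all rational points of $I_0$. Given $\varepsilon>0$, choose finitely many informative windows with $j$ large and $(\log j)/j<\varepsilon$, whose starting points form an $\varepsilon$-net of $I_0$. Then \eqref{key} gives $\limsup_n\sup_{I_0}|\widehat H_n-H|\le2C_\omega\varepsilon$. Countably many intervals $I_0$ suffice to conclude.

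For (c), Lemma~\ref{facts}(b) gives $\omega_Y(v)\le v^{\alpha\kappa/2}$ for small $v$. Hence, for large $n$, all scales $j\le\alpha\kappa^2n/20$ are resolved. For almost every $x\in S_\Phi^*$, apply Proposition~\ref{exist} with $\delta=e^{-bn}$, where $b=b(x)>0$ is small enough. With $\PP_x$-probability tending to one, there is a resolved informative window with $j\ge bn$ and $|s-t_0|\le2/(bn)$. By \eqref{key}, the sequence $n|\widehat H_n(t_0)-H(t_0)|/\log n$ is tight under $\PP_x$. Integrating in $x$, with dominated convergence, proves (c). $\square$

\subsection{Limits of identification}

The event in Theorem~\ref{main}(a) cannot be enlarged, and no estimator is uniformly consistent over the links that the theorem covers.

\begin{proposition}\label{sharp}
\begin{description}
\item[(a)] There are Hurst functions $H_k$ satisfying \textbf{(A0)}, with $H_k(t_0)\ne H(t_0)$, such that almost surely on $\{X(t_0)\notin S_\Phi\}$ the signals $\Phi(\theta(t)B(t,H_k(t)))$ equal $Y(t)$ on all of $[0,1]$ for large $k$.
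\item[(b)] Let $\theta\equiv1$ and $\Phi(x)=\lambda^{-1}\cos(\lambda x)$. For fixed $n$, the laws of the sample under any two constant Hurst functions have total variation distance tending to $0$ as $\lambda\to\infty$.
\end{description}
\end{proposition}
\textbf{Proof.} For (a), take $H_k(t)=H(t)\pm(1/k-|t-t_0|)_+$ for large $k$, with the plus sign when $H(t_0)\le1/2$ and the minus sign otherwise. The hidden processes converge uniformly to $X$ and equal $X$ outside $[t_0-1/k,t_0+1/k]$. On the given event $\Phi$ is constant near $X(t_0)$, which proves the claim.

For (b), the vector $(X(i/2^n))_{1\le i\le2^n}$ has a density. Approximating this density in $L^1$ by step functions shows that $\lambda$ times the vector, modulo $2\pi$, tends in total variation to the uniform law. This limit does not depend on the Hurst index. $\square$

\section{An application to statistical inference: separating $H$ from the roughness of $\Phi$}

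A change of Hurst function can never be compensated by a change of link, as long as the links have no flat pieces.

\begin{corollary}
Consider two models \eqref{model}. Suppose that $H_i:[0,1]\to(0,1)$ and $\theta_i$ are Lipschitz, that $\theta_i\ne0$ almost everywhere, and that $\Phi_i$ is continuous and constant on no interval, for $i=1,2$. If $H_1\not\equiv H_2$, the laws of the two signals on $C([0,1])$ are mutually singular.
\end{corollary}
\textbf{Proof.} Choose one $\kappa$ valid for both models, and $t_0\in(0,1)$ with $H_1(t_0)\ne H_2(t_0)$ and $\theta_1(t_0)\theta_2(t_0)\ne0$. The same sequence of statistics $\widehat H_n(t_0)$ has different almost sure limits under the two laws. $\square$

\medskip
We return to the example of the introduction. Let $\Phi$ be a standard two-sided fBm of unknown index $\alpha$, independent of $X$. If $H\equiv h$ and $\theta\equiv1$, then
\[
\EE|Y(t)-Y(s)|^2=\EE|X(t)-X(s)|^{2\alpha}=C|t-s|^{2\alpha h},
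\]
so the scaling of the second moments reveals only $\alpha h$.

\begin{corollary}
For this random link, under \textbf{(A0)} and at any $t_0\in(0,1)$ with $\theta(t_0)\ne0$, the estimator $\widehat H_n(t_0)$ converges almost surely to $H(t_0)$, with error $\mathcal O_\PP(n^{-1}\log n)$.
\end{corollary}
\textbf{Proof.} Almost every $\Phi$ is locally H\"older. For each $x$, we have $\PP(|\Phi(x+2^{-i})-\Phi(x)|\le2^{-i})\le C2^{-i(1-\alpha)}$. The Borel--Cantelli lemma and independence give $X(t_0)\in S_\Phi^*$ almost surely. Apply Theorem~\ref{main} conditionally on $\Phi$. $\square$

\section{Comparison to Jin, Peng and Schellhorn (2018)}

\begin{enumerate}
\item Their links are $C^2$ diffeomorphisms, so $Y$ and $X$ have the same H\"older exponent. Theorem~\ref{main} covers all continuous links, including Weierstrass functions, coordinates of space-filling curves and functions with no H\"older regularity. It also covers the links $\sin(4x)$ and $x\sin^2(4x)$, which appear in their simulations but fall outside their assumptions.
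\item They assume $H,\theta\in C^2$, whereas Lipschitz continuity suffices here. As in their Section 3.2, we use known bounds on $H$.
\item On their class of links, their wavelet estimator has a rate polynomial in $N=2^n$, and should be preferred. Our rate is $\log\log N/\log N$ on a much larger class. We do not know whether it is optimal there.
\item Our tuning constants were chosen for the proofs and require enormous samples. The theorem establishes what can be recovered, and we make no claim about numerical performance. We leave open the case of discontinuous links and the recovery of $\theta$ through a general link.
\end{enumerate}

\section{Appendix}

\subsection{Proof of Proposition \ref{square}}

Fix a window, put $h=H(s)$, and drop the index $j$ from $L_j,P_j,M_j$. Let $L'=j^{q^2}$. All estimates below are uniform in the window and the target, for large $j$.

\subsubsection{Reduction to finitely many Gaussian events}

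Let $\mathcal U'$ consist of the intervals that contain a member of $\mathcal U$ with endpoints in $2^{-j}\ZZ\cap[-j,j]$. Then $\mathcal U'\subset\mathcal U$. Moreover, $K\in\mathcal U$ implies $K^{+2^{-j}}\in\mathcal U'$ if $K\subset[1-j,j-1]$. A chain produces at most $(2j2^j+1)^2+1$ distinct targets $\mathcal U'$, since the sets of grid intervals that generate them are nested. Rescale by putting $\mathcal W=\{K/z:K\in\mathcal U'\}$ and $r=R_{\mathcal W}$.

Round $u$ up to $\bar u\in j^{-q}\ZZ$, and set
\[
\lambda=m\bar u^{-2h},\qquad g(x)=e^{-\lambda r(x)^2/2}.
\]
There are at most $e^{Cj}$ choices of $(s,\mathcal U',\bar u,m)$.

The process $Z(y)=V_s(s+2^{-j}y)/z$ has the increments of a standard fBm. By Mandelbrot and Van Ness (1968), for a two-sided Brownian motion $W$,
\[
Z(y)=c_h\int\big((y-v)_+^{h-1/2}-(-2^js-v)_+^{h-1/2}\big)\dd W(v),
\]
where $c\le c_h\le C$. Let $\mathcal F_k$ be generated by the increments of $W$ up to time $kP+L+1$. Splitting the integral at $(k-1)P+L+1$ and $kP-L'$ gives
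\[
\xi_k:=Z(kP)=\mu_k+\varsigma\nu_k+\chi_k.
\]
Here $\mu_k$ is $\mathcal F_{k-1}$-measurable, $\nu_k$ is standard normal, $cP^h\le\varsigma\le CP^h$, and $\|\chi_k\|_{L^2}\le CL'^h$.

For $y\in j^{-q}\ZZ\cap[0,L+1]$, let $U_k(y)$ be the part of $Z(kP+y)-Z(kP)$ that comes from the noise after time $kP-L'$. The omitted part has variance
\[
c_h^2\int_{L'}^\infty\big((v+y)^{h-1/2}-v^{h-1/2}\big)^2\dd v\le CL^2L'^{2h-2}.
\]
Since $q\kappa\ge8$,
\begin{equation}\label{trunc}
\|Z(kP+y)-Z(kP)-U_k(y)\|_{L^2}\le Cj^{-7q}.
\end{equation}
The three objects $\mathcal F_{k-1}$, $\nu_k$ and $(\chi_k,U_k)$ are independent.

Let $K_{k,i}$ be the convex hull of $\{\xi_k+U_k((i-1)L+y):y\in j^{-q}\ZZ\cap[0,\bar u]\}$. We compare it with $X(T_{k,i}(u))/z$. There are three errors:
\begin{itemize}
\item replacing $X$ by $V_s$ costs at most $C_\omega\ell_j/z\le C_\omega P2^{-\kappa j/2}$, by Lemma~\ref{facts}(a);
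\item discretizing time and rounding $u$ cost at most $C_\omega j^{1/2-q\kappa}$, by Lemma~\ref{facts}(b);
\item truncating the noise costs at most $Cj^{1-7q}$ for large $j$, by \eqref{trunc}, Gaussian tails and the Borel--Cantelli lemma.
\end{itemize}
Thus almost surely, uniformly in all indices, the endpoints of the two intervals differ by $o(1/j)$, and $\xi_k-X(t_k)/z=o(1/j)$. Also $2^{-j}/z=o(1/j)$, and $\sup|X|\le j-3$ for large $j$. Define
\[
E_k^\pm=\{K_{k,i}^{\pm1/j}\in\mathcal W\text{ for }1\le i\le m\}.
\]
It follows that, almost surely for large $j$,
\begin{equation}\label{red1}
\log\Big(1+\sum_k\mathbf 1_{E_k^-}\Big)\le G_m^-(u,\mathcal U)\le G_m^+(u,\mathcal U)\le\log\Big(1+\sum_k\mathbf 1_{E_k^+}\Big).
\end{equation}
At $X(t_k)$, the functions $R_{\mathcal U}$ and $R_{\mathcal U'}$ either both exceed $1$ or differ by at most $2^{1-j}$. Lemma~\ref{stable} therefore gives
\begin{equation}\label{red2}
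\Lambda_{\mathcal U}(mu^{-2h})=\log\Big(1+\sum_kg(\xi_k)\Big)+\mathcal O(1).
\end{equation}

\subsubsection{Conditional probabilities}

Let $\varphi_k$ be the $\mathcal N(\mu_k,\varsigma^2)$ density and $p_k=\sup_xg(x)\varphi_k(x)$. We claim that each of $\zeta_k=\mathbf 1_{E_k^-}$, $\mathbf 1_{E_k^+}$ and $g(\xi_k)$ satisfies
\begin{equation}\label{cond}
j^{-C}p_k-e^{-j}\le\EE(\zeta_k\mid\mathcal F_{k-1})\le j^Cp_k+e^{-j}.
\end{equation}
We may assume that $\mathcal W$ is not empty. Put $w=jL'$ and $\mathcal B_k=\{|\chi_k|+\max_y|U_k(y)|\le w\}$. Then $\PP(\mathcal B_k^c)\le e^{-cj^2}$. Since $jw/\varsigma\to0$,
\begin{equation}\label{flat}
\frac12\le\frac{\varphi_k(x')}{\varphi_k(x)}\le2\qquad\text{if }|x-\mu_k|\le j\varsigma\text{ and }|x'-x|\le2w.
\end{equation}

\emph{Upper bounds.} Let $x_0=\mu_k+\varsigma\nu_k$ and $\bar r=\inf_{|x-x_0|\le w}r(x)$. If $|\nu_k|\le j$, then \eqref{flat} gives $e^{-\lambda\bar r^2/2}\varphi_k(x_0)\le2p_k$. Integrating in $x_0$,
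\begin{equation}\label{up}
\EE(e^{-\lambda\bar r^2/2}\mid\mathcal F_{k-1})\le4j\varsigma p_k+2e^{-j^2/2}.
\end{equation}
On $\mathcal B_k$ we have $g(\xi_k)\le e^{-\lambda\bar r^2/2}$. This proves the upper bound for $g(\xi_k)$.

On $E_k^+\cap\mathcal B_k$, each of the $m$ intervals $K_{k,i}$ has length at least $a_0=(\bar r-2/j)_+$. So some sum of $m$ signed increments of $U_k$, one from each block, is at least $ma_0$. There are at most $(j^q+1)^4$ such sums. Increments of $Z$ in the two different blocks have covariance $\mathcal O(L^{2h-2})=\mathcal O(j^{-16})$. With \eqref{trunc}, each sum thus has variance at most $m\bar u^{2h}(1+j^{-2})$. By independence,
\[
\PP(E_k^+\cap\mathcal B_k\mid\mathcal F_{k-1},\nu_k)\le j^C\exp\Big(-\frac{\lambda a_0^2}{2(1+j^{-2})}\Big)\le j^Ce^{-\lambda\bar r^2/2}+e^{-2j}.
\]
For the last inequality, consider separately $\bar r\le3\sqrt j$ and $\bar r>3\sqrt j$. Together with \eqref{up}, this proves the upper bound for $E_k^+$, and hence for $E_k^-$.

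\emph{Lower bounds.} Condition on $\mathcal F_{k-1}$. We may assume $p_k>e^{-j}$. Choose $x$ with $g(x)\varphi_k(x)\ge p_k/2$. Both factors are at most one, so $r(x)\le2\sqrt j$ and $|x-\mu_k|\le j\varsigma$. Given also $(\chi_k,U_k)$, on $\mathcal B_k$, \eqref{flat} shows that
\begin{equation}\label{dens}
\text{the density of $\xi_k$ is at least $\varphi_k(x)/2$ on $[x-w,x+w]$.}
\end{equation}
Since $g\ge cg(x)$ on $[x,x+1/j]$, the lower bound for $g(\xi_k)$ follows.

Next choose $[a,b]\in\mathcal W$ containing $x$ with $b-a\le r(x)+1/j$, and put $\gamma=b-a+4/j$. Let $\mathcal A$ be the event that $U_k(\bar u)\in[\gamma,\gamma+1/j]$ and, if $m=2$, also
\[
U_k(L)\in[-1/j,0],\qquad U_k(L+\bar u)-U_k(L)\in[\gamma,\gamma+1/j].
\]
By the fBm covariance formula and \eqref{trunc}, the covariance matrix of
\[
\big(\bar u^{-h}U_k(\bar u),\ L^{-h}U_k(L),\ \bar u^{-h}(U_k(L+\bar u)-U_k(L))\big)
\]
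differs from the identity by $\mathcal O(L^{-h}+L^{h-1}+j^{-7q})=\mathcal O(j^{-8})$. Since $\gamma\le r(x)+5/j=\mathcal O(\sqrt j)$, integrating the Gaussian density gives
\[
\PP(\mathcal A\cap\mathcal B_k)\ge j^{-C}e^{-\lambda\gamma^2/2}-e^{-cj^2}\ge j^{-C}g(x).
\]
If $\mathcal A$ occurs and $\xi_k\in[a-2/j,a-1/j]$, each $K_{k,i}$ with $i\le m$ contains $[a-1/j,b+1/j]$, so $E_k^-$ occurs. By \eqref{dens}, $\PP(E_k^-\mid\mathcal F_{k-1})\ge j^{-C}g(x)\varphi_k(x)$. This completes the proof of \eqref{cond}.

\subsubsection{Concentration}

Each $\zeta_k$ is $\mathcal F_k$-measurable with values in $[0,1]$. Let $S=\sum_k\zeta_k$ and $A=\sum_k\EE(\zeta_k\mid\mathcal F_{k-1})$. The inequality $e^{v\zeta}\le1+(e^v-1)\zeta$ and successive conditioning give $\EE\exp(vS-(e^v-1)A)\le1$. Taking $v=\pm1$, we obtain
\[
A/2-j^2\le S\le2A+j^2
\]
outside an event of probability $2e^{-j^2}$. With \eqref{cond} and $Me^{-j}\le1$, this gives
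\[
\log(1+S)=\log\Big(1+\sum_kp_k\Big)+\mathcal O(\log j)
\]
for all three choices of $\zeta_k$. A union bound over the $e^{Cj}$ cases, the Borel--Cantelli lemma, \eqref{red1} and \eqref{red2} finish the proof. $\square$

\subsection{Proof of Proposition \ref{exist}}

Fix $x\in S_\Phi$ such that Lemma~\ref{facts}(b) holds $\PP_x$-almost surely. This is true for almost every $x$. Let $\delta$ be small and put $d=1/\log(1/\delta)$.

\subsubsection{Selection of a locally steepest place}

Let $w=\min\{1,\osc(\Phi;[x-\delta,x+\delta])\}>0$ and $\epsilon_0=(w\delta)^2/200$. Divide $[x-\delta,x+\delta]$ into $\lfloor w/\epsilon_0\rfloor$ equal intervals. On one of them $\Phi$ oscillates by at least $\epsilon_0$. A point $a_0$ of that interval satisfies
\[
r_0:=R_{\epsilon_0}(a_0)\le4\delta\epsilon_0/w=w\delta^3/50.
\]
Given $(a_i,\epsilon_i)$, put $r_i=R_{\epsilon_i}(a_i)$. If there is a point $b$ with
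\[
|b-a_i|\le\sqrt{r_i},\qquad R_{\epsilon_i-r_i^2}(b)<r_i/2,
\]
set $(a_{i+1},\epsilon_{i+1})=(b,\epsilon_i-r_i^2)$. Otherwise stop. Since $r_i\le2^{-i}r_0$, we have $\sum r_i^2\le\epsilon_0/2$ and $\sum\sqrt{r_i}\le\delta$. The procedure must stop, because $\Phi$ is uniformly continuous near $x$ and $\epsilon_i\ge\epsilon_0/2$.

Denote the final values by $a$, $\epsilon^*$ and $R=R_{\epsilon^*}(a)$. They depend only on $\Phi,x,\delta$. They satisfy $|a-x|\le2\delta$, $0<R\le\delta$, $\epsilon^*-R^2\ge\epsilon_0/2$, and
\begin{equation}\label{hofer}
R_{\epsilon^*-R^2}(b)\ge R/2\qquad\text{whenever }|b-a|\le\sqrt R.
\end{equation}
Under \textbf{(A2)}, $\epsilon_0/2\le CR^\alpha$. If also $w\ge\delta^p$, then for small $\delta$,
\begin{equation}\label{Rlow}
\log(1/R)\le\alpha^{-1}(2p+3)\log(1/\delta).
\end{equation}

\subsubsection{Time spent near this place}

Let $\mathcal T(v,\rho)=|\{t\in[t_0,t_0+v]:|X(t)-a|\le\rho\}|$ and $R'=R^{1-\kappa/2}\log(1/R)$. We show that, with $\PP_x$-probability tending to one,
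\begin{equation}\label{occ}
\mathcal T(d,R)\ge cRd^2,\qquad\mathcal T(2d,R')\le R'.
\end{equation}
Put $h_0=H(t_0)$. Lemma~\ref{facts}(a) and the fBm covariance formula give
\[
\operatorname{Cov}\big(X(t_0+u)-X(t_0),X(t_0)\big)=\mathcal O(u+u^{2h_0})=o(u^{h_0}).
\]
Hence, under $\PP_x$, $X(t_0+u)$ has mean $x+o(u^{h_0})$ and standard deviation $s(u)=(1+o(1))|\theta(t_0)|\sigma(h_0)u^{h_0}$. In particular $\EE_x\mathcal T(2d,R')\le CR'd^{1-h_0}$. Markov's inequality proves the second part of \eqref{occ}.

For $0<u<u'\le d$, let $\varrho(u,u')$ be the $\PP_x$-correlation of $X(t_0+u)$ and $X(t_0+u')$, and put $y=u/u'$. The same approximation gives, uniformly as $d\to0$,
\begin{equation}\label{corr1}
\varrho(u,u')=\frac{1+y^{2h_0}-(1-y)^{2h_0}}{2y^{h_0}}+o(1).
\end{equation}
The fraction tends to $0$ as $y\to0$.

To control $y$ near $1$, let $t=t_0+u$, $t'=t_0+u'$ and $h=H(t)$. Consider the variables
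\[
X(t_0),\qquad u^{-h}(X(t)-X(t_0)),\qquad(u'-u)^{-h}(X(t')-X(t)).
\]
They have bounded $L^2$ norms. They are within $\mathcal O(d^\kappa)$ in $L^2$ of the corresponding variables for $V_t$, whose Gram determinant is bounded below by Lemma~\ref{facts}(c). Therefore $\Var(X(t')\mid X(t),X(t_0))\ge c(u'-u)^{2h}$. Dividing by $s(u')^2$ and using $|h-h_0|\le Cu'$, we get
\begin{equation}\label{corr2}
1-\varrho(u,u')^2\ge c(1-y)^{2(1-\kappa)}.
\end{equation}

Since $\delta=o(d^2)$, uniformly for $u\in[d^2,d]$,
\[
f(u):=\PP_x(|X(t_0+u)-a|\le R)=(1+o(1))\frac{2R}{\sqrt{2\pi}\,s(u)}.
\]
Let
\[
\Xi=\int_{d^2}^d\frac{\mathbf 1_{\{|X(t_0+u)-a|\le R\}}}{f(u)}\,\frac{\dd u}u.
\]
Then $\EE_x\Xi=\log(1/d)$. Bounding a bivariate Gaussian density by its maximum gives
\[
\EE_x\Xi^2\le(2+o(1))\iint_{d^2\le u<u'\le d}\frac1{\sqrt{1-\varrho(u,u')^2}}\,\frac{\dd u\dd u'}{uu'}.
\]
For fixed $y_0>0$, the region $y\ge y_0$ contributes $\mathcal O(\log(1/d))$, by \eqref{corr2}. On $y<y_0$, \eqref{corr1} makes $(1-\varrho^2)^{-1/2}$ arbitrarily close to $1$ when $y_0$ and $d$ are small. Thus $\EE_x\Xi^2\le(1+o(1))\log^2(1/d)$, and $\PP_x(\Xi\ge1)\to1$. Since $uf(u)\ge cRd^2$, this proves \eqref{occ}.

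\subsubsection{Construction of the window}

For $t$ near $t_0$, let $j(t)$ be the largest integer $j$ with $R^2\le c_0jz_{j,t}^2/2$. By maximality, $j=j(t)$ satisfies
\begin{equation}\label{jchoice}
c_0j/8\le R^2/z_{j,t}^2\le c_0j/2.
\end{equation}
For small $\delta$ it follows that
\begin{equation}\label{jsize}
2^{-jH(t)}\le R,\qquad 2^{-j}\le R^{1+\kappa},\qquad\log(1/R)\le j\le3\kappa^{-1}\log(1/R).
\end{equation}
Starting from $t_0$, cover $[t_0,t_0+d]$ by consecutive intervals $Q=[\tau,\tau+2^{-(1-\kappa/2)j(\tau)}]$. They lie in $[t_0,t_0+2d]$. By Lemma~\ref{facts}(b), for small $\delta$, if $|X-a|\le R$ somewhere in $Q$, then $|X-a|\le R'$ throughout $Q$.

Call $Q$ \emph{rich} if $|\{t\in Q:|X(t)-a|\le R\}|\ge2^{-j+2\beta j}$, where $j=j(\tau)$. If $Q$ is not rich, this set fills a fraction of $Q$ of at most
\[
2^{-j(\kappa/2-2\beta)}\le R^{(1+\kappa)(\kappa/2-\kappa^2/4)}\le R^{\kappa/2+\beta}.
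\]
If no interval were rich, \eqref{occ} would give
\[
cRd^2\le R^{\kappa/2+\beta}R'=R^{1+\beta}\log(1/R).
\]
This is impossible for small $\delta$, because $d\ge1/\log(1/R)$. So a rich interval $Q$ exists with probability tending to one. Fix one, with left endpoint $\tau$ and $j=j(\tau)$.

Near $\tau$, the process $X$ moves by $o(R)$ in time $4^{-j}$. Hence at least $2^{j+2\beta j}$ points of $4^{-j}\ZZ\cap(\tau-4^{-j},\tau+|Q|]$ satisfy $|X-a|\le2R$. Each is a point $t_k$, with $1\le k\le M_j$, for one of the $P_j2^j$ starting points
\[
s\in4^{-j}\ZZ\cap(\tau-3P_j2^{-j},\tau-2P_j2^{-j}].
\]
For one such $s$, at least $2^{2\beta j}/P_j\ge2^{\beta j}$ indices satisfy $|X(t_k)-a|\le2R$. Since $R_{\epsilon^*}$ is $1$-Lipschitz, condition (iii) of Definition~\ref{info} holds.

The oscillation of $X$ on $[s,s+\ell_j]$ is at most $j^CR^{1-\kappa/2}=o(\sqrt R)$. Thus \eqref{hofer} gives (ii). Finally, $z_{j,s}/z_{j,\tau}\to1$, so \eqref{jchoice} gives (i). We have $|s-t_0|\le2d$, and the bounds on $j$ follow from \eqref{jsize}, $R\le\delta$ and \eqref{Rlow}. $\square$

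\subsection{Proof of Proposition \ref{sample}}

Let $\mathcal C_n=2^{-n}\ZZ\cap[-n,n]$. Let $\mathcal A_n$ consist of the sets $\{\Phi\le b\}$ and $\{\Phi\ge b\}$, $b\in\mathcal C_n$, and their complements.

\subsubsection{Runs of observations in a fixed set}

Let $(\Delta,\vartheta)$ be either $(2^{-n},1)$ or $(2^{-\lfloor\kappa n/2\rfloor},n^{-5})$, and put $l=n^2/\vartheta$. For $t\in\Delta\ZZ$ within distance $\Delta$ of $I$, write $\rho=\Delta^{H(t)}$ and $X_i=X(t+i\Delta)$. We claim that almost surely, for large $n$, for all these choices and all $A\in\mathcal A_n$,
\begin{equation}\label{run}
X_1,\ldots,X_l\in A\ \Longrightarrow\ \exists y:\ |y-X_0|\le2nl\rho,\quad|[y-\rho,y+\rho]\setminus A|<\vartheta\rho.
\end{equation}
By Lemma~\ref{facts}(a) and (c), for real $a_0,\ldots,a_l$,
\[
\Big\|\sum_ia_iX_i\Big\|_{L^2}\ge(c\rho-Cl^2\Delta)\max_i|a_i|\ge\frac c2\rho\max_i|a_i|.
\]
So, given $X_0,\ldots,X_{i-1}$, the variable $X_i$ is Gaussian with some mean $m_i$ and with standard deviation between $c\rho$ and $C\rho$. If $|[m_i-\rho,m_i+\rho]\setminus A|\ge\vartheta\rho$, the conditional probability of $X_i\notin A$ is at least $c\vartheta$. The probability that this condition and $X_i\in A$ both hold for every $1\le i\le l$ is therefore at most $(1-c\vartheta)^l\le e^{-cn^2}$.

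Moreover, $\max_i|X_i-m_i|\le n\rho$ outside an event of probability $2le^{-cn^2}$. Lemma~\ref{facts}(b) gives $\max_i|X_i-X_0|\le nl\rho$ for large $n$. There are at most $e^{Cn}$ choices, so the Borel--Cantelli lemma proves \eqref{run}, with $y$ one of the $m_i$.

\subsubsection{Points that the sample cannot miss}

For $A\in\mathcal A_n$ define
\[
A_n^\circ=\big\{x:\ |[x-v,x+v]\setminus A|\le v/n^4\text{ for all }0<v\le2^{-\kappa n/2-1}\big\}.
\]
Almost surely, for large $n$, all $A\in\mathcal A_n$ and all $t'\in I$, the following two statements hold.
\begin{description}
\item[(1)] If $X\in A$ at all points of $2^{-n}\ZZ$ within $2^{-\kappa n/4}$ of $t'$, then some point of $A_n^\circ$ lies within $2^{-\kappa^2n/4}$ of $X(t')$.
\item[(2)] If $X(t')\in A_n^\circ$, then $X\in A$ at one of the $n^2$ points of $2^{-n}\ZZ$ following $t'$.
\end{description}
In both cases, apply \eqref{run} with $t$ the last point of $\Delta\ZZ$ not exceeding $t'$.

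For (1), use the second choice of $(\Delta,\vartheta)$. Then $l\Delta\le2^{-\kappa n/4}$, so \eqref{run} provides $y$ such that $E=[y-\rho,y+\rho]\setminus A$ has measure less than $n^{-5}\rho$. By the Hardy--Littlewood maximal inequality, the set of $x$ with $|E\cap[x-v,x+v]|>v/n^4$ for some $v>0$ has measure at most $Cn^4|E|<\rho$. Choose $x\in[y-\rho/2,y+\rho/2]$ outside this set. Since $\rho\ge2^{-\kappa n/2}$, we have $x\in A_n^\circ$. Also $|x-X(t')|\le Cn^82^{-\kappa^2n/2}\le2^{-\kappa^2n/4}$.

For (2), suppose the conclusion fails, and apply \eqref{run} to $A^c$ with the first choice of $(\Delta,\vartheta)$. We obtain $y$ with $|y-X(t')|\le3n^3\rho$ and $|[y-\rho,y+\rho]\setminus A|>\rho$. Take $v=4n^3\rho$, which is at most $2^{-\kappa n/2-1}$. Then $|[X(t')-v,X(t')+v]\setminus A|>v/n^4$, contradicting $X(t')\in A_n^\circ$.

\subsubsection{The targets}

Let $\mathcal U_{n,j,\epsilon}$ consist of the compact intervals that meet both $\{\Phi\le b\}_{n'}^\circ$ and $\{\Phi\ge b'\}_{n'}^\circ$, for some integer $n'\in[4j/\kappa^2,n]$ and some $b,b'\in\mathcal C_{n'}$ with $b'-b\ge\epsilon$. These are deterministic targets, and they increase with $n$. For large $j$, statements (1) and (2) hold at every level $n'\ge4j/\kappa^2$.

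Suppose that $j\le J_n$ and that sample points $t_1,t_2\in T$ satisfy $Y(t_2)-Y(t_1)\ge\epsilon+4^{-j}$. Round $Y(t_1)+\eta_n$ up to $b\in\mathcal C_n$, and $Y(t_2)-\eta_n$ down to $b'\in\mathcal C_n$. This is possible for large $j$, since $Y$ is bounded. Then
\[
b'-b\ge\epsilon+4^{-j}-2\eta_n-2^{1-n}\ge\epsilon.
\]
By the definition of $\eta_n$, statement (1) applies to $\{\Phi\le b\}$ at $t_1$ and to $\{\Phi\ge b'\}$ at $t_2$. Since $2^{-\kappa^2n/4}\le2^{-j}$, we obtain \eqref{sand1}.

Conversely, let $x\in X(T)^{-2^{-j}}\cap A_{n'}^\circ$, with $A\in\mathcal A_{n'}$ and $4j/\kappa^2\le n'\le n$. Choose times at which $X$ attains its minimum and its maximum on $T$, and a time $t'$ between them with $X(t')=x$. At the later of the two times, $|X-x|\ge2^{-j}\ge2^{-\kappa^2n'/4}$. On the other hand, $X$ moves by at most $(n')^32^{-\kappa n'}$ in time $(n')^22^{-n'}$. Hence the $(n')^2$ points of $2^{-n'}\ZZ$ following $t'$ lie in $T$. By (2), $X\in A$ at one of them, and this point belongs to $2^{-n}\ZZ$. Applying this to $A=\{\Phi\le b\}$ and $A=\{\Phi\ge b'\}$ proves \eqref{sand2}. $\square$

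\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ayache, A. and Taqqu, M. S. (2005). Multifractional processes with random exponent. \emph{Publ. Mat.} 49, 459--486.

Bardet, J.-M. and Surgailis, D. (2013). Nonparametric estimation of the local Hurst function of multifractional Gaussian processes. \emph{Stochastic Process. Appl.} 123, 1004--1045.

Benassi, A., Jaffard, S. and Roux, D. (1997). Elliptic Gaussian random processes. \emph{Rev. Mat. Iberoam.} 13, 19--90.

Berman, S. M. (1973). Local nondeterminism and local times of Gaussian processes. \emph{Indiana Univ. Math. J.} 23, 69--94.

Betken, A., Buchsteiner, J., Dehling, H., M\"unker, I., Schnurr, A. and Woerner, J. H. C. (2021). Ordinal patterns in long-range dependent time series. \emph{Scand. J. Stat.} 48. arXiv:1905.11033.

Burdzy, K. (1993). Some path properties of iterated Brownian motion. In \emph{Seminar on Stochastic Processes, 1992}, 67--87. Birkh\"auser.

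Coeurjolly, J.-F. (2005). Identification of multifractional Brownian motion. \emph{Bernoulli} 11, 987--1008.

Cont, R. and Das, P. (2026). Measuring the roughness of a signal. arXiv:2610.05457.

Gross, R. (2020). Brownian motion can feel the shape of a drum. arXiv:2011.14153.

Han, X. and Schied, A. (2025). On the rate of convergence of estimating the Hurst parameter of rough stochastic volatility models. arXiv:2504.09276.

Hofer, H. and Viterbo, C. (1992). The Weinstein conjecture in the presence of holomorphic spheres. \emph{Comm. Pure Appl. Math.} 45, 583--622.

Jin, S., Peng, Q. and Schellhorn, H. (2018). Estimation of the pointwise H\"older exponent of hidden multifractional Brownian motion using wavelet coefficients. \emph{Stat. Inference Stoch. Process.} 21, 113--140. arXiv:1512.05054.

Mandelbrot, B. B. and Van Ness, J. W. (1968). Fractional Brownian motions, fractional noises and applications. \emph{SIAM Rev.} 10, 422--437.

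Matzinger, H. (1999). Reconstructing a three-color scenery by observing it along a simple random walk path. \emph{Random Structures Algorithms} 15, 196--207.

Orey, S. and Taylor, S. J. (1974). How often on a Brownian path does the law of iterated logarithm fail? \emph{Proc. London Math. Soc.} 28, 174--192.

Peng, Q. and Zhao, R. (2018). A general class of multifractional processes and stock price informativeness. \emph{Chaos Solitons Fractals} 115, 248--267. arXiv:1708.04217.

Pitt, L. D. (1978). Local times for Gaussian vector fields. \emph{Indiana Univ. Math. J.} 27, 309--330.

Shen, J. and Hsing, T. (2020). Hurst function estimation. \emph{Ann. Statist.} 48, 838--862.

Sinn, M. and Keller, K. (2008). Estimation of ordinal pattern probabilities in fractional Brownian motion. arXiv:0801.1598.

\endgroup
\end{document}
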